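# Solving separable convex problems to componentwise backward error with a data-independent number of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function plus $n$ univariate convex functions, each smallest at zero, under linear constraints with arbitrary real data. If a KKT pair exists, we compute an exact KKT pair of a problem in which the argument and the slope of each univariate function are rescaled by factors between $(1+\sigma)^{-1}$ and $1+\sigma$. The method solves $O(n^8\log^2 n+n^2\log(1/\sigma))$ linear programs, and its remaining work is polynomial in $n$ and $\log(1/\sigma)$. These bounds involve no condition number, not even one of the constraint matrix. The model is real arithmetic with square roots, together with an oracle that intersects the graph of each subdifferential with horizontal lines, vertical lines and hyperbolas. The main tool is the fact that quotients of determinants can grow by repeated squaring only polynomially many times. We also give two applications to rescaled proximal methods.

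**Keywords.** Separable convex problems, strongly polynomial reductions, backward error, interior proximal methods.

**Mathematics Subject Classification.** 90C25, 90C05, 90C60.

## 1. Introduction

The interior proximal method of Silva and Humes [11] accepts an inexact step when the error in each coordinate is bounded by the regularizing term of that coordinate. With a second relative test, it converges quadratically for Linear Programming (LP). Their paper ends by asking how this test can be enforced. The subproblems are separable and convex, but their scaling is arbitrary: each coordinate has its own stepsize, and some coordinates of the iterates vanish quadratically. This suggests a more general question. What does it cost to solve a separable convex problem to relative accuracy in every coordinate, however badly it is scaled?

For LP, Tardos [13] showed that the number of operations can be bounded in terms of an integer constraint matrix alone. Vavasis and Ye [14] and Dadush, Natura and Végh [4] treated real matrices. Granot and Skorin-Kapov [5] extended Tardos's method to quadratic objectives, with a bound that also depends on the quadratic coefficients. Végh [15] removed this dependence for separable quadratic flows, and Cui, Li and Miao [1] recently did so for all integer matrices.

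Less is known for general separable convex functions. The reduction to LP of Hochbaum and Shanthikumar [7] depends on the subdeterminants and on the right-hand side. Hochbaum [6] proved that a minimizer cannot be approximated in strongly polynomial time, even for polynomial costs on parallel arcs. The general framework in [15] is restricted to flows and relies on multivariate nonlinear oracles.

We show that the difficulty disappears if the error is measured backward and coordinate by coordinate, in the spirit of [11]. In real arithmetic with square roots and a univariate oracle, a solvable separable convex problem then reduces to polynomially many linear programs. The polynomial depends only on the dimension and on the number of digits required. This notion of accuracy is demanding enough to include exact LP, so the two tasks are equivalent in this model. A strongly polynomial algorithm for general LP is announced in [16]; nothing below depends on it. We make no claim about bit lengths or practical speed.

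The argument has three steps. First, we bound the length of a sequence of quotients of determinants in which each term is at least the square of the previous one. Second, we use this bound to find where a monotone path enters a polyhedron. Third, we apply this search to the products $x_jv_j$ of primal and dual variables, which are invariant under column scaling, and remove the nonlinear functions one at a time.

Settling one variable at a time goes back to [13], and skipping irrelevant scales of a nonlinear problem is done in [15]. The refinement of piecewise linear models is in the spirit of [7], and the description by monotone curves follows [10].

We write $A'$ for the transpose of $A$ and $F^*$ for the conjugate of $F$. Vectors are ordered componentwise. For $w=(x,v)\in\mathbb R^2$, we call $[w]\stackrel{\rm def}{=}xv$ the *power* of $w$.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$, with $m\le n$ and $n\ge2$. We study the problem

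$$
\begin{array}{ll}
\min & \langle c,x\rangle+\sum_{j=1}^nF_j(x_j)\\
\text{s.t.} & Ax=b,
\end{array}
\tag{1}
$$

where each $F_j:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex. The graph $\Gamma_j$ of $\partial F_j$ is a connected, totally ordered curve in the plane. A *KKT pair* $(x,y)$ satisfies

$$
Ax=b,\qquad v=A'y-c,\qquad w_j\stackrel{\rm def}{=}(x_j,v_j)\in\Gamma_j\quad(j=1,\dots,n).
$$

For any pair $(x,y)$, the symbols $v$ and $w_j$ will have this meaning.

**Assumption 2.1.** *For each $j$, $F_j(0)=0=\min F_j$. Moreover, (1) has a KKT pair.*

The first condition can always be arranged by moving a point of $\Gamma_j$ to the origin and adjusting $b$ and $c$. The choice of this point matters, since errors are measured from it. In a proximal subproblem the natural choice is the proximal center.

**Assumption 2.2.** *Given $j$ and $t$, an oracle returns the intersection of $\Gamma_j$ with the line $x=t$, with the line $v=t$, or, if $t>0$, with the hyperbola $xv=t$.*

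The first two queries evaluate $\partial F_j$ and $\partial F_j^*$. The third solves a univariate logarithmic barrier problem. An *operation* is an oracle call, a comparison, an arithmetic operation on real numbers, or a square root.

**Definition 2.1.** *A pair $(x,y)$ is a $\sigma$-solution of (1) if $Ax=b$ and there are $\theta_j,\theta_j'\in[(1+\sigma)^{-1},1+\sigma]$ such that*

$$
(\theta_jx_j,\ \theta_j'v_j)\in\Gamma_j\qquad(j=1,\dots,n).
$$

Equivalently, $(x,y)$ is an exact KKT pair once $F_j$ is replaced by $t\mapsto F_j(\theta_jt)/(\theta_j\theta_j')$. This change leaves the indicator function of $\mathbb R_+$ unchanged. Hence constraints written with nonnegative slacks hold exactly, and a $\sigma$-solution of a linear program is exactly optimal.

By a *linear program on $A$* we mean one with constraints $\hat Ax=\hat b$, $0\le x\le\hat u$, where bounds may be infinite and every column of $\hat A$ is a column of $A$ or of $-A$. Solving it means finding an optimal primal-dual pair, or a certificate of infeasibility or unboundedness. Our main result is the following.

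**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\sigma\le1/2$. A deterministic algorithm finds a $\sigma$-solution of (1) by solving*

$$
O\big(n^8\log^2n+n^2\log(1/\sigma)\big)
$$

*linear programs on $A$, each with $O(n^2\log(n/\sigma))$ variables. The number of additional operations is polynomial in $n$ and $\log(1/\sigma)$. All constants are absolute.*

We will use two classical facts. If $(x,y)$ and $(\bar x,\bar y)$ satisfy $Ax=A\bar x=b$, then $x-\bar x$ is orthogonal to $v-\bar v$, that is,

$$
\sum_j[w_j-\bar w_j]=0. \tag{2}
$$

The second fact is the existence theorem of monotropic programming [10, Chapter 11]:

> **(E)** A KKT pair exists if there is $x$ with $Ax=b$ such that each $x_j$ is the abscissa of a point of $\Gamma_j$, and there is $y$ such that each $v_j$ is the ordinate of a point of $\Gamma_j$.

Before proving the theorem, we show that Definition 2.1 needs both factors.

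**Proposition 2.3.** *Suppose that Definition 2.1 is strengthened by requiring all $\theta_j'=1$, or by requiring all $\theta_j=1$. Then no deterministic algorithm succeeds with a bounded number of oracle calls, even for $n=2$ and $\sigma=1$.*

*Proof.* Take $A=(1,-1)$, $b=0$ and $c=(-1,0)$. Let $F_j$ have domain $\mathbb R_+$ and a continuous, strictly increasing, unbounded derivative $R_j$ with $R_j(0)=0$. Then $x_1=x_2$ and $v_1+v_2=1$. If all $\theta'_j=1$, the output $x_1$ must be within a factor 2 of the root $t^*$ of $R_1+R_2=1$.

An adversary keeps $R_1$ and $R_2$ undefined on an interval $(p,q)$ with

$$
R_1(p)+R_2(p)<1<R_1(q)+R_2(q).
$$

Given a query, say about $\Gamma_1$, it puts $t=\sqrt{pq}$ and chooses $R_1(t)\in(R_1(p),R_1(q))$ with

$$
R_1(t)+R_2(p)<1<R_1(t)+R_2(q).
$$

This decides on which side of $t$ the requested point lies. The adversary chooses $R_2(t)$ so that $t^*$ lies on the other side, interpolates linearly on the discarded half, and answers.

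Each call only replaces $q/p$ by its square root. If the initial ratio is large enough, the final one exceeds 4, and $t^*$ can still be placed anywhere in $(p,q)$. For the other case, take $A=(1,1)$, $b=1$, $c=0$ and exchange the axes. □

The same example shows that the minimizer itself cannot be located to within a constant factor.

## 3. Searching along a monotone path

We start with the lemma that replaces condition numbers. It is a multiplicative analogue of a lemma of Goemans on geometrically decreasing values of integer linear forms, see [9]. The fact that doubly exponential sequences satisfy no small polynomial relation is familiar from algebraic complexity [12].

**Lemma 3.1.** *Let $f_1,g_1,\dots,f_q,g_q$ be integer polynomials in $\nu$ variables. Suppose that each has degree at most $D$ and coefficients whose absolute values sum to at most $H$, where $\nu,D,H\ge4$. Let $\xi\in\mathbb R^\nu$ be a point where no $g_i$ vanishes, and put $\rho_i=|f_i(\xi)/g_i(\xi)|$. If $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$ for all $i<q$, then*

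$$
q=O\big(\nu\log(\nu D)+\log\log H\big).
$$

*Proof.* For $S\subseteq\{1,\dots,q\}$, let $m_S=\prod_{i\in S}f_i\prod_{i\notin S}g_i$. Order the sets by $\sum_{i\in S}2^i$. Passing from one set to the next multiplies $|m_S(\xi)|$ by $\rho_i/(\rho_1\cdots\rho_{i-1})$ for some $i$. By induction on $i$, this factor is at least $\rho_1\ge2$.

Thus each $|m_S(\xi)|$ exceeds the sum of the previous ones. The $2^{2^q}$ sums of subfamilies of $\{m_S\}$ therefore take different values at $\xi$, and are different polynomials. Each has degree at most $qD$ and integer coefficients of absolute value at most $(2H)^q$. Hence

$$
2^{2^q}\le\big(2(2H)^q+1\big)^{(qD+1)^\nu}.
$$

Taking logarithms twice gives $q\le\nu\log_2(qD+1)+\log_2(q\log_2(2H)+2)$, and the bound follows. □

Now consider a polyhedron

$$
K=\{z\in\mathbb R^N\mid M\omega\le h+Ez\ \text{ for some }\omega\},
$$

where $M$ and $h$ are real and $E$ has entries in $\{0,1\}$. Note that $z'\ge z\in K$ implies $z'\in K$. Let $N\ge2$, and let $s$ bound $N$ and both dimensions of $M$.

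**Assumption 3.1.** *The path $z:[0,\infty)\to\mathbb R^N_+$ is nondecreasing, and:*

1. *$z(0)\notin K$, while $z(P)\in K$ for some $P$.*
2. *Distinct positive values of a coordinate $z_k$ differ by a factor of at least $1+\delta$, where $0<\delta\le1/2$.*
3. *For $t>0$, $\{P\mid z_k(P)\ge t\}=[\pi_k(t),\infty)$ for some $\pi_k(t)\in[0,\infty]$.*

We want the least $P$ with $z(P)\in K$. As in parametric search [8], we maintain an interval $I=[P^-,P^+)$ such that $z(P^-)\notin K$, and $z(P^+)\in K$ unless $P^+=\infty$.

A *test* decides whether $z(P)\in K$. If not, it returns a Farkas vector $u\ge0$ with $M'u=0$ and $\langle u,h+Ez(P)\rangle<0$. By Gaussian elimination we may replace $u$ with such a vector on an extreme ray of $\{u\ge0\mid M'u=0\}$. By Cramer's rule, its nonzero entries are then, up to signs and a common factor, minors of $M$. Putting $\mu=E'u\ge0$ and $\mu_0=-\langle u,h\rangle$, we have

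$$
\langle\mu,z(P)\rangle<\mu_0\le\langle\mu,z'\rangle\qquad\text{for all }z'\in K. \tag{3}
$$

To *probe* $(k,t)$, compute $\pi=\pi_k(t)$. If $P^-<\pi<P^+$, test $z(\pi)$ and move the appropriate end of $I$ to $\pi$. Afterwards, either $z_k\ge t$ throughout $I$, and the probe *succeeds*, or $z_k<t$ throughout $I$, and it *fails*. These conclusions persist as $I$ shrinks.

**Threshold Search**

1. **Initialization:** Let $I=[0,\infty)$. Declare all coordinates free, and give each an empty list.
2. **Iteration:**

   (a) Obtain (3) for $P=P^-$. For each free $k$ with $\mu_k>0$, let
   $$
   t_k=\Big(\mu_0-\sum_{l\text{ frozen}}\mu_lz_l(P^-)\Big)\Big/\mu_k
   $$
   and probe $(k,t_k/N)$. If no probe succeeds, return $P^+$.

   (b) Choose a $k$ whose probe succeeded, append $t=t_k$ to its list, and probe $(k,N^4t)$.

   (c) If this probe fails, then $t/N\le z_k<N^4t$ on $I$. Bisect this range with $O(\log(N/\delta))$ probes, until its ends have ratio at most $1+\delta$. Now $z_k$ is constant on $I$. Declare $k$ frozen and empty all lists.

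   (d) If instead it succeeds and $t$ has a predecessor $t'$ in the list, probe $(k,\,t(t/t')^{l/4})$ for $l=1,\dots,8$.

Step (d) combines bisection of the logarithm with a look-ahead similar to that of [3].

**Proposition 3.2.** *Under Assumption 3.1, the Threshold Search returns the least $P$ with $z(P)\in K$. It uses $O(s^7\log^2s+s\log(1/\delta))$ tests and evaluations of $z$ and $\pi_k$, and polynomially many other operations.*

*Proof.* By (3), the numerator of $t_k$ is positive, and $t_k>z_k(P^-)$ at the start of the iteration. If no probe in (a) succeeds, then $\langle\mu,z(P)\rangle<\mu_0$ throughout $I$. Hence $z(P)\notin K$ for all $P<P^+$. So $P^+$ is finite, and it is the correct answer.

Lists are emptied at most $N$ times, and every iteration but the last appends an entry. It remains to bound the length of a list $t^1,\dots,t^q$ of one coordinate $k$.

Each entry exceeds every value successfully probed for $k$ in earlier iterations. By (b), the ratios $\rho_i=t^{i+1}/t^i$ are therefore at least $N^4$. Each $\rho_i$ is a quotient of integer polynomials in the entries of $M$ and $h$ and the frozen values. For these polynomials $\nu=O(s^2)$, $D=O(s)$ and $\log H=O(s\log s)$. Let $p=O(s^2\log s)$ be the corresponding bound from Lemma 3.1.

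For $i\le q-2$, consider step (d) just after $t^{i+1}$ was appended. Call $i$ *long* if the probe with $l=8$ succeeds. In this case $\rho_{i+1}\ge\rho_i^2$, so there are at most $p$ consecutive long indices.

Otherwise call $i$ *short*. Since $z_k\ge t^{i+1}$ on $I$, the probes then give a number $a$ such that $a\le z_k<a\rho_i^{1/4}$ on $I$. All later entries lie between $a$ and $Na\rho_i^{1/4}$. Hence

$$
\rho_{i'}\le N\rho_i^{1/4}\le\rho_i^{1/2}\qquad(i'\ge i+2).
$$

Lemma 3.1, applied to every second short index in reverse order, shows that there are at most $2p$ short indices. Thus $q=O(p^2)$.

There are therefore $O(N^2p^2)$ iterations. Each makes $O(N)$ probes, apart from the at most $N$ bisections in (c). □

## 4. The staircase method

We first reduce to nonnegative variables. Write $x_j=x_j^+-x_j^-$ with $x_j^\pm\ge0$, and charge $F_j(x_j^+)+F_j(-x_j^-)$. Assumptions 2.1 and 2.2 are preserved.

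A $\sigma$-solution of the new problem gives one of (1). This is immediate for coordinates with $x_j^+x_j^-=0$. If both parts are positive, then $v_j\ge0$ and $-v_j\ge0$. So $v_j=0$, and $F_j$ vanishes on $[-\theta_j^-x_j^-,\theta_j^+x_j^+]$. This interval contains $\theta_j^+x_j$ if $x_j\ge0$, and $\theta_j^-x_j$ otherwise.

Thus we assume $\operatorname{dom}F_j\subseteq\mathbb R_+$, and we delete the variables with domain $\{0\}$. Each curve now consists of the ray $\{0\}\times(-\infty,0]$ and a part in $\mathbb R^2_+$. Call $j$ *linear* if $F_j$ vanishes on $\mathbb R_+$. For any other $j$ and any $P>0$, there is a unique point $\gamma_j(P)\in\Gamma_j$ of power $P$. We also put

$$
\gamma_j(0)=\lim_{P\downarrow0}\gamma_j(P)=\big(\max\partial F_j^*(0),\ \max\partial F_j(0)\big).
$$

### 4.1. Rounding the curves

Let $\delta=\sigma/3$. A *grid* is a doubly infinite increasing sequence $G\subset(0,\infty)$ whose consecutive ratios lie in $[1+\delta,(1+\delta)^2)$. Denote the successor of $g\in G$ by $g^+$. For $t>0$, let $\lceil t\rceil$ be the least grid point strictly greater than $t$, and put $\lceil0\rceil=0$ and $\lceil\infty\rceil=\infty$. Then $t\le\lceil t\rceil\le(1+\sigma)t$.

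For now we fix a grid and suppose that we can find the cell $[g,g^+)$ containing a given number. Section 4.4 shows how to do this with ordinary operations.

For nonlinear $j$ and $g>0$, let $\varphi_j(g)=\min\partial F_j(g)$, with $\min\emptyset=\infty$. Let $\tilde F_j$ be the closed convex function on $\mathbb R_+$ that vanishes at 0 and has slope $\lceil\varphi_j(g)\rceil$ on each cell $(g,g^+)$. Replacing each $F_j$ by $\tilde F_j$ gives the *rounded problem*.

The graph $\tilde\Gamma_j$ of $\partial\tilde F_j$ is a staircase, possibly with infinitely many steps. Its *edges* are its maximal horizontal and vertical segments. The coordinates of its corners lie in $G\cup\{0\}$. We define $z_j(P)=\lceil\gamma_j(P)\rceil$, rounding both coordinates.

**Lemma 4.1.**

*(a) For $P\ge0$, we have $z_j(P)\in\tilde\Gamma_j$ and $P\le[z_j(P)]\le4P$.*

*(b) The rounded problem has a KKT pair, and each of its KKT pairs is a $\sigma$-solution of (1).*

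*(c) Both coordinates of $z_j$ satisfy items 2 and 3 of Assumption 3.1. A bounded number of operations and cell searches suffices to evaluate $z_j$, to evaluate the functions $\pi$, or to intersect $\tilde\Gamma_j$ with a horizontal or vertical line.*

*Proof.* We drop the index $j$.

(a) Let $\gamma(P)=(a,r)$. If $a\in[g,g^+)$, then $\varphi(g)\le r\le\varphi(g^+)$, so $\lceil r\rceil\in\partial\tilde F(g^+)$. If $a=0$, then $\lceil r\rceil$ is at most every slope of $\tilde F$, so it belongs to $\partial\tilde F(0)$. The bounds on the power follow from $(1+\sigma)^2\le4$.

(b) Every point of $\Gamma$ lies below some $z(P)$, and $\tilde\Gamma$ is connected and contains the ray. Hence the abscissas and ordinates of $\Gamma$ are also abscissas and ordinates of $\tilde\Gamma$. Existence now follows from (E).

Let $(x,v)\in\tilde\Gamma$ with $x\in(g,g^+]$, so that $\lceil\varphi(g)\rceil\le v\le\lceil\varphi(g^+)\rceil$. Put $\zeta=\min\{v,\varphi(g^+)\}$. Then $\zeta\le v\le(1+\sigma)\zeta$. Moreover $\varphi(g)\le\zeta\le\varphi(g^+)$, so $\zeta\in\partial F(\xi)$ for some $\xi\in[g,g^+]$. This is what Definition 2.1 requires. If $x=0$, then $v\le(1+\sigma)\max\partial F(0)$, so $v/(1+\sigma)\in\partial F(0)$.

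(c) Item 2 is clear. Let $g$ be the largest grid point strictly below $t$. A coordinate of $z(P)$ is at least $t$ exactly when that coordinate of $\gamma(P)$ is at least $g$. So $\pi(t)=g\min\partial F(g)$ for the abscissa, and $\pi(t)=g\min\partial F^*(g)$ for the ordinate.

Vertical sections of $\tilde\Gamma$ are read from its slopes. For horizontal sections at a positive level, note that for $a>0$ the inequality $\varphi(g)\ge a$ holds when $g>\min\partial F^*(a)$ and fails when $g<\min\partial F^*(a)$. Equality is checked directly. The section at level zero ends at the abscissa of $z(0)$. □

We will solve the rounded problem exactly, in stages. A stage starts from a problem of the form (1) that has a KKT pair. The variables in a nonempty set $U$ carry their functions $\tilde F_j$, and the others are linear. In Sections 4.2 and 4.3, the symbols $A,b,c,n$ refer to this problem, and $(x^*,y^*)$ is one of its KKT pairs.

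### 4.2. The critical power

Let $K$ be the set of vectors $(a_j,r_j)_{j\in U}$ for which some $(x,y)$ satisfies

$$
\begin{gathered}
Ax=b,\qquad x\ge0,\qquad \langle c,x\rangle\le\langle b,y\rangle,\\
w_j\le(a_j,r_j)\quad(j\in U),\qquad v_j\le0\quad(j\notin U).
\end{gathered}
\tag{4}
$$

Given $Ax=b$, the inequality $\langle c,x\rangle\le\langle b,y\rangle$ says that $\sum_j[w_j]\ge0$. The set $K$ has the form considered in Section 3, with $s=O(n)$. We use the path $z(P)=(z_j(P))_{j\in U}$.

A test for $K$ needs two linear programs:

$$
\min\{\langle c,x\rangle\mid Ax=b,\ x\ge0,\ x_U\le a\},\qquad
\min\{\langle c,x\rangle+\langle r,x_U\rangle\mid Ax=b,\ x\ge0\}.
$$

The first is not unbounded, since $v_j^*\le0$ outside $U$. The second is feasible, and its dual maximizes $\langle b,y\rangle$ under the constraints that (4) places on $v$. So (4) is solvable exactly when both programs have optimal solutions and the first value is at most the second. Otherwise, their certificates or optimal solutions give a Farkas vector for (4).

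**Lemma 4.2.** *If $z(0)\in K$, then every solution of (4) for $z(0)$ is a KKT pair. Otherwise, Assumption 3.1 holds.*

*Proof.* Let $z_j(0)=(a_j,r_j)$, so that $a_jr_j=0$. A solution of (4) then has $[w_j]\le0$ for every $j$, and hence $[w_j]=0$. For $j\notin U$, this completes the KKT conditions. For $j\in U$, it places $w_j$ on the ray or on the segment from the origin to $z_j(0)$. Both belong to $\tilde\Gamma_j$.

For the second claim, all the powers $[w_j^*]$ are nonnegative. If $P$ exceeds all of them, then $w_j^*\le z_j(P)$ for $j\in U$, so $z(P)\in K$. The remaining items are Lemma 4.1(c). □

Suppose from now on that $z(0)\notin K$. Let $P>0$ be the number returned by the Threshold Search, and put

$$
Q=9nP/\delta^2.
$$

Let $T_j$ be the part of $\tilde\Gamma_j$ from $z_j(Q)$ to the second corner after it. If there is no such corner, let $T_j$ be the whole remaining curve. In both cases $T_j$ consists of at most two segments.

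**Lemma 4.3.** *For each $j\in U$, either $w_j^*\le z_j(Q)$ or $w_j^*\in T_j$.*

*Proof.* Let $(x,y)$ solve (4) for $z(P)$. We use the expansion

$$
[w_j^*-w_j]=[w_j]+[w_j^*]-x_jv_j^*-x_j^*v_j.
$$

For $j\notin U$, this is at least $[w_j]$. For $j\in U$ with $w_j^*\le z_j(P)$, it is at least $[w_j]-2[z_j(P)]$. Let $J$ be the set of the remaining $j\in U$. For these, $w_j\le z_j(P)\le w_j^*$, and so

$$
[w_j^*-w_j]\ \ge\ [w_j^*-z_j(P)]\ \ge\ [w_j^*-z_j(P)]+[w_j]-[z_j(P)].
$$

Summing, and using (2), $\sum_j[w_j]\ge0$ and Lemma 4.1(a), we get

$$
\sum_{j\in J}[w_j^*-z_j(P)]\le8nP.
$$

All terms of this sum are nonnegative. The second corner after $z_j(Q)$ is at least $(1+\delta)z_j(Q)$. If $w_j^*$ were beyond it, then $j\in J$ and its term would be at least $\delta^2Q=9nP$, a contradiction. □

### 4.3. Removing one nonlinear function

A *sample* $S_j$ is a finite subset of $\tilde\Gamma_j$ whose least element is the origin and whose largest is $z_j(Q)$. Two consecutive sample points span a rectangle, which we call a *box*.

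The *model curve* consists of the ray, the lower and right sides of all boxes, and $T_j$, with its last segment prolonged to infinity. Replacing each $\tilde\Gamma_j$ by its model curve gives the *model problem*, which is a linear program. By Lemma 4.3, each $x_j^*$ is an abscissa and each $v_j^*$ an ordinate of the model curve. So the model problem has a KKT pair, by (E).

**Refinement**

1. **Initialization:** Let $\eta=4Q$ and $S_j=\{0,z_j(P/2),z_j(Q)\}$ for $j\in U$.
2. **Iteration:**

   (a) Find a KKT pair $(x,y)$ of the model problem. If $n\eta<\delta^2P/2$, return it.

   (b) Call a box *large* if its area exceeds $\eta/2$. For each $j\in U$, take every large box such that fewer than $2n$ other large boxes lie entirely between it and $w_j$. Add to $S_j$ a point of $\tilde\Gamma_j$ whose abscissa bisects that box.

   (c) Halve $\eta$, and repeat.

There are $O(\log(n/\sigma))$ iterations, and each adds at most $4n+1$ points to each sample.

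**Lemma 4.4.** *The returned pair satisfies $\big|[w_j-w_j^*]\big|<\delta^2P/2$ for all $j\in U$. Moreover, $[w_j]\ge P/2$ for some $j\in U$.*

*Proof.* We claim that in step (a), each $w_j^*$ with $j\in U$ lies on the ray, on $T_j$, or in a box of area at most $\eta$. This holds initially, by Lemma 4.3 and $[z_j(Q)]\le4Q$.

Assume the claim in some iteration. If $j\notin U$, or if $w_j^*$ lies on the ray or on $T_j$, then $w_j$ and $w_j^*$ are on a common monotone curve, so $[w_j-w_j^*]\ge0$. If $w_j^*$ lies in a box, then $w_j$ is below its lower corner, above its upper corner, or in the box. In all cases $[w_j-w_j^*]\ge-\eta$. By (2),

$$
-\eta\le[w_j-w_j^*]\le n\eta. \tag{5}
$$

If $2n$ large boxes lay between $w_j$ and the box of $w_j^*$, then $[w_j-w_j^*]$ would be at least the sum of their areas, which exceeds $n\eta$. So the box of $w_j^*$ is split if it is large. Each of its two parts has area at most $\eta/2$. This proves the claim for the next iteration, and (5) gives the first assertion.

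The returned pair has nonnegative powers, so $(w_j)_{j\in U}\in K$. Since $z(P/2)\notin K$, there is $j\in U$ with $w_j\not\le z_j(P/2)$. Both points lie on the model curve. Hence $w_j\ge z_j(P/2)$, and $[w_j]\ge P/2$. □

**Lemma 4.5.** *From the returned pair one can find $j\in U$ and a piecewise linear convex function, with a bounded number of pieces, that has the following property. If it replaces $\tilde F_j$, the new problem has a KKT pair, and all its KKT pairs are KKT pairs of the current problem.*

*Proof.* Choose $j$ with $[w_j]\ge P/2$. By Lemma 4.4, $w_j^*$ lies in one of the strips

$$
\{(a,r)\mid |a-x_j|\le\delta x_j\},\qquad\{(a,r)\mid |r-v_j|\le\delta v_j\}.
$$

The intervals defining these strips contain a bounded number of grid points. So a bounded number of edges of $\tilde\Gamma_j$ meet the strips, and Lemma 4.1(c) finds them. Take these edges, the edges adjacent to them, and the ray. Join them by horizontal and vertical segments, and prolong the last one to infinity. The resulting staircase defines the new function.

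The pair $(x^*,y^*)$ is a KKT pair of the new problem. Let $(\bar x,\bar y)$ be another. All the terms $[\bar w_i-w_i^*]$ are nonnegative, so they vanish by (2). Hence $\bar w_j$ and $w_j^*$ lie on a common edge of the new staircase. Because the adjacent edges were kept, the two staircases have the same edges through $w_j^*$. Therefore $\bar w_j\in\tilde\Gamma_j$. □

### 4.4. Proof of Theorem 2.2

Start from the rounded problem. While $U\ne\emptyset$, test $z(0)$. If it belongs to $K$, stop, by Lemma 4.2. Otherwise run the Threshold Search and the Refinement, and apply Lemma 4.5.

Represent the new function by one bounded linear variable for each of its pieces, with slacks for the bounds. This removes $j$ from $U$ and adds a bounded number of variables and constraints. When $U$ is empty, solve the remaining linear program. By Lemmas 4.5 and 4.1(b), the result gives a $\sigma$-solution.

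There are at most $2n$ stages, each with $O(n)$ variables and constraints. By Proposition 3.2 and the count for the Refinement, a stage solves $O(n^7\log^2n+n\log(1/\sigma))$ linear programs, each with $O(n^2\log(n/\sigma))$ variables. Once the slack equations are read as bounds, all of them are linear programs on the original $A$.

It remains to provide the grid. We build it during the run, keeping a finite set $G_0$ whose consecutive ratios are at least $\lambda=1+\delta$. To find the cell of $t>0$, let $g\le t<g'$ be its neighbors in $G_0\cup\{0,\infty\}$. While $g'\ge\lambda^2g$, insert the point of $[\lambda g,g'/\lambda]$ nearest to $t$, and update the neighbors. At most two insertions are needed. The reported cell has ratio less than $\lambda^2$, so it is never subdivided later.

At any moment $G_0$ can be completed to a grid, by dividing its larger finite gaps into equal ratios and continuing geometrically at both ends. Every finite part of the run is thus part of a run with a fixed grid. Since our bounds hold for every grid, the algorithm stops within them, and its output is a $\sigma$-solution. □

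## 5. Applications

### 5.1. Operation counts

Let $\kappa_A$ be the largest ratio between absolute values of nonzero entries of a vector of minimal support in $\ker A\setminus\{0\}$, with $\kappa_A=1$ if the kernel is trivial.

**Corollary 5.1.** *Under Assumptions 2.1 and 2.2, a $\sigma$-solution can be found with a number of operations polynomial in $n$, $\log\kappa_A$ and $\log(1/\sigma)$. If every column of $A$ has at most two nonzero entries, the number is polynomial in $n$ and $\log(1/\sigma)$ alone.*

*Proof.* By [4, Theorem 1.2], a linear program in standard form can be solved with a number of operations polynomial in its dimensions and in $\log\kappa$. Repeating or negating columns, and adding slack equations for bounds, does not increase $\kappa$.

For the second claim, use the strongly polynomial algorithm of [2] for linear programs with two nonzero entries per column. A bounded variable is put in this form by moving one of its two entries to its slack. □

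The second case covers generalized network flows with arbitrary convex arc costs. In the same way, any real-number LP algorithm whose operation count is polynomial in the dimensions removes $\kappa_A$ for all matrices.

### 5.2. The rescaled proximal method

Consider the program $\min\{\langle c,x\rangle\mid Ax=b,\ x\ge0\}$. Suppose that $A$ has full row rank, that the solution set $X^*$ is nonempty, and that $x^k>0$ is feasible. Denote the optimal value by $f^*$.

A step of [11] uses the regularizations $h_j=d_j(\cdot,x_j^k)/\alpha_j$, with stepsizes $\alpha_j>0$. Each $h_j$ is closed, strictly convex and differentiable on $(0,\infty)$, and $h_j'(t)\to-\infty$ as $t\downarrow0$. We take its minimum value, attained at $x_j^k$, to be zero. The acceptance tests (10) and (15) of [11] ask for $x>0$ and $y$ with $Ax=b$ and

$$
|h_j'(x_j)-v_j|\le|h_j'(x_j)|\ \ \forall j,\qquad
\sum_j\big(h_j(x_j)+h_j^*(v_j)-v_jx_j\big)\le\beta\sum_jh_j(x_j).
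\tag{6}
$$

We take $0<\beta<1$.

**Assumption 5.1.** *The number $\sigma\in(0,\beta/6]$ satisfies*

$$
h_j\big(x_j^k+\theta(t-x_j^k)\big)\ge(1-\beta/2)\,h_j(t)\qquad\text{for all }j,\ t>0,\ \theta\in[1-3\sigma,1].
$$

The two examples in [11] have the form $d_j(t,a)=a^2\psi(t/a)$, with $\psi(t)=t\log t-t+1$ or $\psi(t)=2(\sqrt t-1)^2$. For them, $\sigma$ can be chosen to depend only on $\beta$. Indeed, $\psi$ is uniformly continuous on $[0,1]$ and bounded away from zero on $[0,1/2]$. On $[1/2,\infty)$ we have $(t-1)\psi'(t)\le C_0\psi(t)$ for a constant $C_0$, which gives $\psi(1+\theta(t-1))\ge\theta^{C_0}\psi(t)$.

**Proposition 5.2.** *Let Assumption 5.1 hold, and let the oracle of Assumption 2.2 be available for the functions $h_j(x_j^k+\cdot)$. Then one application of Theorem 2.2, to a problem with $2n$ variables, yields a pair satisfying (6), whatever the stepsizes and the center $x^k$.*

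*Proof.* Let $\lambda=(1+\sigma)^{-2}$, and consider

$$
\min\ \langle c,u\rangle+\sum_jh_j(x_j^k+\lambda u_j)\quad\text{s.t.}\quad Au=0,\quad s-u=x^k,\quad s\ge0.
$$

The objective is differentiable near the feasible polyhedron and has bounded level sets on it, so a KKT pair exists. A $\sigma$-solution gives $u$, $s$, $y$ and $\omega\le0$ with $\omega_js_j=0$ and

$$
v_j=\omega_j+\tau_jh_j'(\xi_j),\qquad \xi_j=x_j^k+\tau_j'u_j,\qquad \tau_j,\tau_j'\in[1-3\sigma,(1+\sigma)^{-1}].
$$

Put $x=x^k+\vartheta u$ with $(1+\sigma)^{-1}\le\vartheta<1$. Then $x>0$ and $Ax=b$. If $\omega_j<0$, then $x_j=(1-\vartheta)x_j^k$. Using the oracle, take $\vartheta$ so close to 1 that $h_j'(x_j)\le v_j$ for all such $j$.

For every $j$, the number $v_j$ now lies between $\tau_jh_j'(\xi_j)$ and $h_j'(x_j)$, and hence between 0 and $h_j'(x_j)$. This gives the first test.

The $j$-th term of the second test is convex in $v_j$ and smallest at $h_j'(x_j)$. It is therefore at most its value at $\tau_jh_j'(\xi_j)$. Since $h_j^*$ is convex and $h_j^*(0)=0$, that value is at most

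$$
h_j(x_j)-\tau_jh_j(\xi_j)-\tau_jh_j'(\xi_j)(x_j-\xi_j)\ \le\ \big(1-(1-\beta/2)^2\big)h_j(x_j)\ \le\ \beta h_j(x_j).\qquad\square
$$

As the procedure itself solves linear programs, this is a statement about complexity: an accepted step is no harder than LP. It does not supply the practical procedure that [11] asks for.

Lemma 3.1 also turns the quadratic convergence of [11] into finite termination. Suppose that $d_j(t,a)\le C(t-a)^2$ and that all stepsizes are at least $\underline\alpha>0$. By [11, Lemma 5.1 and (17)], a step accepted by (6) satisfies

$$
\langle c,x\rangle-f^*\le(C/\underline\alpha)\operatorname{dist}(x^k,X^*)^2. \tag{7}
$$

Let $\chi>0$ be a Hoffman constant, so that $\operatorname{dist}(x,X^*)\le\chi(\langle c,x\rangle-f^*)$ for all feasible $x$.

We modify the method as follows. After each step, move by Gaussian elimination to a vertex $p$ of no greater cost. Take as the next center a strictly positive feasible point whose distance to $p$ is at most the least positive coordinate of $p$. (If $p=0$, it is already optimal.)

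**Theorem 5.3.** *Under these hypotheses, once a vertex has gap $\langle c,p\rangle-f^*\le\underline\alpha/(8C\chi^2)$, the modified method reaches an optimal vertex within $O(mn\log n)$ further steps.*

*Proof.* Let $p$ be a vertex with gap $\varepsilon>0$. By complementary slackness, some positive coordinate of $p$ vanishes on all of $X^*$. So the next center is within $2\operatorname{dist}(p,X^*)\le2\chi\varepsilon$ of $X^*$. By (7), the next vertex has gap at most $C_1\varepsilon^2$, where $C_1=4C\chi^2/\underline\alpha$.

As long as the gaps $\varepsilon_i$ are positive, the numbers $\rho_i=1/(C_1\varepsilon_i)$ satisfy $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$. By Cramer's rule, they are quotients of integer polynomials in $C_1$, $f^*$ and the entries of $A$, $b$ and $c$. Here $\nu=O(mn)$, $D=O(m)$ and $\log H=O(m\log n)$. Lemma 3.1 gives the bound. □

It remains open whether Theorem 2.2 holds without the hyperbola queries, and whether the method can be implemented with numbers of polynomial bit length.

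## References

[1] B. Cui, H. Li and X. Miao, Extending Tardos's theorem to separable convex quadratic programming. Preprint arXiv:2610.07465 (2026).

[2] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, in *Proc. 56th ACM STOC* (2024).

[3] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh, An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Math. Oper. Res.* **48** (2023).

[4] D. Dadush, B. Natura and L.A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, in *Proc. 61st IEEE FOCS* (2020). arXiv:2009.04942.

[5] F. Granot and J. Skorin-Kapov, Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.* **46** (1990) 225–236.

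[6] D.S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* **19** (1994) 390–409.

[7] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization. *J. ACM* **37** (1990) 843–862.

[8] N. Megiddo, Combinatorial optimization with rational objective functions. *Math. Oper. Res.* **4** (1979) 414–424.

[9] T. Radzik, Newton's method for fractional combinatorial optimization, in *Proc. 33rd IEEE FOCS* (1992) 659–669.

[10] R.T. Rockafellar, *Network Flows and Monotropic Optimization.* Wiley (1984).

[11] P.J.S. Silva and C. Humes Jr., Rescaled proximal methods for linearly constrained convex problems. *RAIRO Oper. Res.* **41** (2007) 367–380.

[12] V. Strassen, Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.* **3** (1974) 128–149.

[13] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **34** (1986) 250–256.

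[14] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **74** (1996) 79–120.

[15] L.A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* **45** (2016) 1729–1761.

[16] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* Preprint arXiv:2612.15390 (2026).
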